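\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}

\title{Separation without Symmetry: A Scheduler-Independent Controller for Average-Cost LQR under Intermittent Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear-quadratic regulation of a known linear plant whose state reaches the controller, after a fixed delay, only when a scheduler decides to send it. Since silence is informative, the optimal controller depends on the scheduling rule. Existing separation results remove this dependence by making the scheduler symmetric. We show that symmetry is not needed in the long run. In every dimension there is one controller, built from the plant matrices, the cost weights and the delay alone, whose expected average cost is as low as that of any controller that knows the scheduler and the disturbance law. This holds for a plant started at rest, i.i.d.\ zero-mean disturbances with a finite moment of some order above two, and two classes of schedulers. The first consists of stationary disturbance-driven rules, of any shape and memory, whose error has such a moment as well. The second consists of time-invariant rules that react to the states and controls since the last packet, have a timeout and satisfy a weak continuity condition; here the disturbance must have a density with zero in its support. The second class includes rules with a dual effect. For renewal schedulers with a timeout and bounded disturbances, we also determine the order of the minimax regret over $N$ steps. Outside a trivial case it is $\log N$ or $\sqrt N$, according to an explicit kernel condition on the plant and the delay.
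\end{abstract}

\section{Introduction}

In a networked control system, the device that decides when to transmit and the device that computes the control are often built by different people. The transmission rule may be part of a sensor's firmware or of a network protocol, and the control engineer may never see it. It is therefore important to know whether the controller can be designed without reference to the scheduler, and at what loss. This is the question of separation.

Event-based sampling can outperform periodic sampling~\cite{astrom}, but it couples the two designs. A missing packet tells the controller something about the state, and what it tells depends on the rule. If the rule looks at the state itself, the controller can also influence when packets are sent. This is a dual effect~\cite{barshalom}, and certainty equivalence can then fail~\cite{ramesh}. When both devices are optimized together, the scheduler can be written in terms of the disturbances and certainty equivalence returns~\cite{molinCE}. The estimator inside the controller, however, still depends on the scheduler.

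The standard remedy is symmetry. Under a symmetric scheduler, silence does not move the conditional mean, so the linear predictor is optimal. For scalar Gaussian sources, and more generally for symmetric unimodal ones, this restriction loses nothing~\cite{lipsa,nayyar,molinIter}. A corresponding statement for vector Gauss--Markov plants is given in~\cite{soleymani}. Etcibasi, Koksal and Ekici~\cite{source} documented how widely the symmetry assumption is used. They argued that it is optimal for scalar linear-quadratic regulation (LQR) with a delay and a packet budget, for every symmetric disturbance law. That conclusion needs a further hypothesis: Molin and Hirche~\cite{molinIter} found that asymmetry helps under bimodal noise, and Remark~\ref{rem:example} gives an exact example with a budget.

Our starting point is a different observation of~\cite[Section 3.2 and Remark 1]{source}. Seeing the scheduling decisions is not the same as knowing the rule behind them, and a controller that lacks the rule is regarded there as unable to use silence. We ask whether such a controller must lose anything.

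The obstacle is that the states that matter are exactly those that are never sent. They are missing not at random~\cite{rubin}, so the controller observes neither its estimation error nor its cost. Aggarwal, Maity and Ba\c{s}ar~\cite{aggarwal} train an estimator to exploit silence, but they design it jointly with the scheduler. Wendland et al.~\cite{wendland} learn the missingness mechanism of a known Markov decision process under assumptions on its type. General theories of learning in reactive environments~\cite{defarias,ryabko,arora} assume that the cost is observed. We know of no earlier optimality result for a controller that knows neither the event trigger nor the disturbance law.

Our contributions are as follows.
\begin{itemize}
\item We show that, for every causal scheduler, the expected cost of a controller that makes bounded corrections to the linear law equals the mean of an explicit statistic of the packets, up to a policy-independent constant (Lemma~\ref{lem:score}).
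\item Our main result is that a single controller is average-cost optimal for both classes of schedulers described in the abstract (Definitions~\ref{def:stat} and~\ref{def:react}, Theorem~\ref{thm:main}). No symmetry or unimodality is assumed, and the dimension is arbitrary. With a suitable scheduler, the same controller asymptotically attains the joint optimum under the hard packet budget of~\cite{source} (Corollary~\ref{cor:budget}).
\item For renewal schedulers with a timeout and bounded disturbances, we give explicit controllers and matching lower bounds. The total price of not knowing the scheduler is of order $\log N$ or $\sqrt N$, unless it is trivially zero (Theorem~\ref{thm:rate}).
\item We show that no such universal controller exists if time variation, discontinuous dependence on the controls, or unlimited memory of the controls is allowed (Proposition~\ref{prop:limits}).
\end{itemize}

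Several of our tools have precedents. Martingale structure was used to handle informative dropout in~\cite{diggle}, and the proof of Lemma~\ref{lem:score} is a performance-difference argument in the sense of~\cite{kakade}. Testing candidate controllers over long blocks follows~\cite{defarias,arora}. Finite-window approximation of a stationary predictor is standard in universal prediction~\cite{algoet}.

We first reduce the LQR cost to a tracking cost and define the two classes of schedulers. We then construct the controller, determine the learning rate, and close with the counterexamples. Longer proofs are in the appendices.

\section{System Model}

The plant is
\begin{equation}
X_{k+1}=AX_k+BU_k+W_k,\qquad X_k\in\R^n,\quad U_k\in\R^d,
\end{equation}
where $(A,B)$ is stabilizable. The disturbances are i.i.d.\ with mean zero, and $\E|W_0|^p<\infty$ for some $p>2$. The decision $D_k\in\{0,1\}$ indicates whether $X_k$ is sent, and the channel has a fixed delay $\tau\ge1$. The system starts at rest: $X_0=0$, $D_0=1$ and $U_0=\dots=U_{\tau-1}=0$.

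A \emph{scheduler} $\pi$ chooses $D_k$ as a Borel function of $(X_{0:k},U_{0:k-1},D_{0:k-1})$ and a random seed. A \emph{controller} $\mu$ chooses $U_{k+\tau}$ as a Borel function of $(D_i,D_iX_i)_{i\le k}$ and its own seed. The two seeds and the disturbances are independent. An \emph{environment} $\theta$ is a scheduler together with a disturbance law.

Let $Q,R\succ0$, let $P$ be the stabilizing solution of the algebraic Riccati equation, and put
\[
\Lambda=R+B^\top PB,\qquad L=\Lambda^{-1}B^\top PA,\qquad C=\Lambda^{1/2}LA^\tau .
\]
The cost is
\begin{equation}
J_N(\theta,\mu)=\E\Big[\sum_{k=0}^{N-1}\big(X_k^\top QX_k+U_k^\top RU_k\big)+X_N^\top PX_N\Big].
\end{equation}
The terminal weight $P$ makes the steady-state gain exact at every horizon. Throughout, $c$ denotes a finite constant that may change from line to line.

Let $S_k$ be the disturbance accumulated since the last packet, and let $Y_k$ be the accumulated disturbance that a packet reveals. Thus $S_0=Y_0=0$ and
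\begin{equation}\label{eq:SY}
S_k=(1-D_k)(AS_{k-1}+W_{k-1}),\qquad Y_k=D_k(AS_{k-1}+W_{k-1}).
\end{equation}
The linear predictor $\bar X_k=X_k-S_k$ satisfies
\[
\bar X_k=A\bar X_{k-1}+BU_{k-1}+Y_k,\qquad Y_k=D_k(X_k-A\bar X_{k-1}-BU_{k-1}).
\]
When it chooses $U_{k+\tau}$, the controller therefore knows $Y_k$ and the vector
\[
\xi_k=(\bar X_k,U_k,\dots,U_{k+\tau-1}).
\]
Every controller can be written as
\begin{equation}\label{eq:U}
U_{k+\tau}=-L\Big(A^\tau\bar X_k+\sum_{i=0}^{\tau-1}A^{\tau-1-i}BU_{k+i}\Big)-\Lambda^{-1/2}V_k ,
\end{equation}
where the \emph{correction} $V_k$ depends on the packets up to time $k$ and on the seed. The linear controller of~\cite{source} is $V\equiv0$. The following reduction is standard.

\begin{lemma}\label{lem:reduce}
Let $g_k(\theta,\mu)=\E|CS_k-V_k|^2$. Then
\begin{equation}\label{eq:reduce}
J_{N+\tau}(\theta,\mu)=\kappa_N+\sum_{k=0}^{N-1}g_k(\theta,\mu),
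\end{equation}
where $\kappa_N$ depends on neither the scheduler nor the controller. Moreover, there is a Schur stable matrix $F$ such that
\begin{equation}\label{eq:xi}
\xi_{k+1}=F\xi_k+(Y_{k+1},0,\dots,0,-\Lambda^{-1/2}V_k),\qquad \xi_0=0.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:reduce}.
\end{proof}

\section{Schedulers without Symmetry}

\subsection{The Information in Silence}

We call a scheduler \emph{disturbance-driven} if $D_k$ is a function of $W_0,\dots,W_{k-1}$ and its seed. The sequence $(D_k,Y_k,S_k)$ then does not depend on the controller. Let
\[
\cG_k=\sigma(D_i,Y_i:1\le i\le k),\qquad V_k^\star=\E[CS_k\mid\cG_k].
\]
Any correction $V_k$ is measurable with respect to $\cG_k$ and the controller's independent seed. Hence
\begin{equation}\label{eq:pyth}
g_k=\E|CS_k-V_k^\star|^2+\E|V_k-V_k^\star|^2 ,
\end{equation}
and the optimal controller uses $V^\star$. The symmetric policies of~\cite{source} are those for which $\E[S_k\mid\cG_k]=0$.

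\begin{remark}\label{rem:example}
Symmetric policies can be suboptimal even for symmetric disturbances. Take $A=B=1$ and $W_k=\pm1$ with equal probabilities, and allow one packet in total at times $1$ and $2$. On every path $S_1^2+S_2^2\ge1$, so a symmetric policy has $g_1+g_2\ge C^2$. Now send at time $1$ if $W_0=-1$, and at time $2$ otherwise. Silence at time $1$ reveals $W_0$, and the optimal corrections give $g_1+g_2=C^2/2$. Thus \cite[Theorem 3]{source} does not hold for every symmetric law.
\end{remark}

If the scheduler is not disturbance-driven, the corrections change the law of $S_k$. The decomposition~\eqref{eq:pyth} then no longer identifies the optimal controller.

\subsection{Two Classes of Environments}

\begin{definition}\label{def:stat}
An environment is \emph{stationary} if its scheduler is disturbance-driven and there is a law $\tilde\PP$ of a two-sided sequence $(D_k,Y_k,S_k)_{k\in\mathbb Z}$ with the following properties.
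\begin{enumerate}
\item[(a)] $\tilde\PP$ is invariant under the shift by some $h_0\ge1$, and $\tilde\E|S_k|^p<\infty$ for all $k$.
\item[(b)] $\tilde\PP(D_0=1)>0$, and the actual sequence $(D_k,Y_k,S_k)_{k\ge1}$ has law $\tilde\PP(\,\cdot\mid D_0=1)$.
\end{enumerate}
\end{definition}

A \emph{renewal} scheduler waits, after each packet, for the same randomized stopping time $T$ of the subsequent disturbances, with a fresh seed in each cycle. It gives a stationary environment if $\E T<\infty$ and $\E\sum_{m<T}|S_m|^p<\infty$: take for $\tilde\PP$ the stationary version of the regenerative process. This covers all bounded silence regions for the error, of any shape, with $\E T<\infty$. Definition~\ref{def:stat} also allows periodic rules, hidden modes and unbounded memory.

\begin{definition}\label{def:react}
An environment is \emph{reactive} if the following hold.
\begin{enumerate}
\item[(a)] $W_0$ has a density $f_W$ on $\R^n$, and $0$ is in the support of its law.
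\item[(b)] There are a timeout $M\ge1$ and Borel functions $f_1,\dots,f_M$ with values in $[0,1]$, where $f_M\equiv1$. If the last packet before $k$ was sent at $t=k-m$, then
\[
D_k=\one\{\zeta_k\le f_m(X_t,U_{t:k-1};X_{t+1:k})\},
\]
where the $\zeta_k$ are i.i.d.\ uniform on $(0,1)$.
\item[(c)] Each map $(x,u)\mapsto f_m(x,u;\,\cdot\,)$ is continuous for convergence in Lebesgue measure on bounded sets.
\end{enumerate}
\end{definition}

Condition (c) allows hard thresholds. Once a timeout of any length is added, (b) and (c) hold for the state-based rule $\one\{|X_k|>\gamma\}$ studied in~\cite{source}. They also hold for the send-on-delta and relative rules $\one\{|X_k-X_t|>\gamma+\gamma'|X_k|\}$ with $0\le\gamma'<1$, and for any Borel rule in $W_t,\dots,W_{k-1}$. Our controller is not told $M$, $h_0$, $p$, or the class to which the environment belongs.

\section{Optimality of a Scheduler-Independent Controller}

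We first show that the controller can evaluate a cost that it never sees. For $i\ge k$, let $V_{i|k}$ be the value that $V_i$ would take, given the packets up to time $k$, if no packet were sent at times $k+1,\dots,i$. The controller can compute this plan from its own rule. For a block $\cB=\{s,\dots,s+\ell-1\}$ with $s\ge1$, define the \emph{score}
\begin{equation}\label{eq:Z}
Z=\sum_{k\in\cB}D_k\sum_{i\in\cB,\ i\ge k}\Big(|V_{i|k}|^2-|CA^{i-k}Y_k-V_{i|k-1}|^2\Big).
\end{equation}
It involves neither the scheduling rule nor the disturbance law.

\begin{lemma}\label{lem:score}
In every environment, and for every controller whose corrections on $\cB$ are bounded functions,
\begin{equation}
\sum_{i\in\cB}g_i=\E Z+\beta,
\end{equation}
where
\[
\beta=\sum_{i\in\cB}\Big(\E|CA^{i-s+1}S_{s-1}-V_{i|s-1}|^2+\sum_{k=s}^{i}\E|CA^{i-k}W_0|^2\Big).
\]
\end{lemma}

\begin{proof}
Fix $i\in\cB$. For $s-1\le k\le i$ let $\Delta_k=CA^{i-k}S_k-V_{i|k}$, so that $g_i=\E|\Delta_i|^2$. For $s\le k\le i$ let
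\[
\Delta_k^-=\Delta_{k-1}+CA^{i-k}W_{k-1}=CA^{i-k}(AS_{k-1}+W_{k-1})-V_{i|k-1}.
\]
The variable $\Delta_{k-1}$ is determined by $W_0,\dots,W_{k-2}$ and the seeds. Therefore
\[
\E|\Delta_k^-|^2=\E|\Delta_{k-1}|^2+\E|CA^{i-k}W_0|^2 .
\]
If $D_k=0$, then $V_{i|k}=V_{i|k-1}$ and $\Delta_k=\Delta_k^-$. If $D_k=1$, then $\Delta_k=-V_{i|k}$ and $\Delta_k^-=CA^{i-k}Y_k-V_{i|k-1}$. In both cases
\[
|\Delta_k|^2-|\Delta_k^-|^2=D_k\big(|V_{i|k}|^2-|CA^{i-k}Y_k-V_{i|k-1}|^2\big).
\]
Take expectations and sum over $k$ and $i$.
\end{proof}

For $s=1$ we have $S_0=0$, so the first term of $\beta$ is the mean of a quantity known to the controller. The expected cost is thus determined by the law of the controller's own data, up to a constant that depends only on the plant, the horizon and the disturbance covariance. For later blocks we will arrange that $V_{i|s-1}=0$. Then $\beta$ does not depend on what the controller does within the block.

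Next we describe the candidates among which the controller chooses. Let $O_k=(D_k,Y_k,\xi_k)$. A \emph{program} $\varphi$ of period $h$ is a list of bounded Borel functions $\varphi_0,\dots,\varphi_{h-1}$. It divides time into \emph{frames} $\{jh,\dots,jh+h-1\}$, and at time $jh+i$ it proposes the correction $\varphi_i(O_{jh},\dots,O_{jh+i})$. To \emph{play} $\varphi$ on $\cB$ means to set $V_k=0$ while $D_s=\dots=D_k=0$, and to use the proposed correction at all other times in $\cB$. This ensures $V_{i|s-1}=0$.

\begin{lemma}\label{lem:approx}
There is a countable set $\Phi$ of programs, depending only on $(A,B,Q,R,\tau)$, with the following property. For every stationary or reactive environment there is a bounded sequence $a_k\ge0$ such that:
\begin{enumerate}
\item[(i)] Every controller satisfies $\sum_{k<N}g_k\ge\sum_{k<N}a_k-o(N)$.
\item[(ii)] For every $\varepsilon>0$ there are $\varphi\in\Phi$ and $\ell_0$ such that
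\[
\sum_{k\in\cB}g_k\le\sum_{k\in\cB}a_k+\varepsilon\ell
\]
whenever $\varphi$ is played on a block $\cB$ of length $\ell\ge\ell_0$ and all corrections before $\cB$ have norm at most $\ell$.
\item[(iii)] $\E|S_k|^p$ is bounded uniformly over $k$ and over all controllers.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendices~\ref{app:stat} and~\ref{app:react}.
\end{proof}

To select among programs we use the Exp3 algorithm~\cite{auer}, in the form of \cite[Theorem 3.1]{bubeck}. Suppose there are $K$ arms. The losses $\lambda_t(j)\in[0,1]$ in round $t$ may depend on the arms chosen in earlier rounds, and only the loss of the chosen arm $j_t$ is observed. With learning rates $\sqrt{\ln K/(tK)}$, Exp3 satisfies
\begin{equation}\label{eq:exp3}
\E\sum_{t=1}^{t_1}\lambda_t(j_t)-\E\sum_{t=1}^{t_1}\lambda_t(j)\le2\sqrt{t_1K\ln K}
\qquad\text{for every arm $j$ and every $t_1$.}
\end{equation}

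\paragraph{The controller $\mu^\star$.}
Add the zero program to $\Phi$, and enumerate $\Phi$ with the zero program first. Set $V_0=0$, and divide the times $k\ge1$ into stages $\ell=1,2,\dots$. Stage $\ell$ consists of $16^{\ell^2}$ blocks of length $\ell$. Its arms are those of the first $\ell$ programs whose values are bounded in norm by $\ell$. A fresh copy of Exp3 chooses the program to be played on each block of the stage. The loss of a block is
\[
\frac{Z^\flat+2^{\ell^2}}{2\cdot 2^{\ell^2}},
\]
where $Z^\flat$ is the score~\eqref{eq:Z} clipped to $[-2^{\ell^2},2^{\ell^2}]$. The controls are given by~\eqref{eq:U}.

We can now state the main result.

\begin{theorem}\label{thm:main}
The controller $\mu^\star$ depends only on $(A,B,Q,R,\tau)$. For every stationary or reactive environment $\theta$ and every controller $\mu$, including one designed with full knowledge of $\theta$,
\begin{equation}\label{eq:main}
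\limsup_{N\to\infty}\frac{J_N(\theta,\mu^\star)-J_N(\theta,\mu)}{N}\le0 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$ and take $\varphi$ and $\ell_0$ from Lemma~\ref{lem:approx}(ii). Consider a stage $\ell\ge\ell_0$ in which $\varphi$ is an arm. All but finitely many stages are of this kind.

Let $Z_t$ be the score of the $t$-th block of the stage. For an arm $\psi$, let $Z_t(\psi)$ be the score that this block would have had if $\psi$ had been played on it, with the same past, disturbances and scheduler seed. Given the disturbances, the scheduler seed and the earlier stages, $Z_t(\psi)$ is a function of the arms chosen in blocks $1,\dots,t-1$. So \eqref{eq:exp3} applies. For $t_1\le16^{\ell^2}$ it gives
\begin{equation}\label{eq:bandit}
\sum_{t\le t_1}\E\big[Z_t^\flat-Z_t^\flat(\varphi)\big]\le4\cdot2^{\ell^2}\sqrt{t_1\ell\ln\ell}\le4\ell\,8^{\ell^2}.
\end{equation}

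We next remove the clipping. By~\eqref{eq:SY} and~\eqref{eq:Z}, every arm has
\[
|Z|\le c^\ell\Big(1+|S_{s-1}|+\sum_{k\in\cB}|W_{k-1}|\Big)^2 .
\]
Lemma~\ref{lem:approx}(iii) gives $\E|Z|^{p/2}\le c^\ell$, uniformly over blocks. Since $p>2$,
\[
\E|Z-Z^\flat|\le c^\ell\,2^{-\ell^2(p/2-1)}=:\delta_\ell\longrightarrow0 .
\]

On block $t$, apply Lemma~\ref{lem:score} to two controllers: $\mu^\star$, and the controller that follows $\mu^\star$ before the block and plays $\varphi$ on it. They have the same $S_{s-1}$, and both have $V_{i|s-1}=0$. So they have the same $\beta$, and their costs on the block differ by $\E[Z_t-Z_t(\varphi)]$. Lemma~\ref{lem:approx}(ii) bounds the cost of the second controller. Summing over the times $k$ in the first $t_1$ blocks of the stage and using~\eqref{eq:bandit}, we obtain
\begin{equation}\label{eq:stage}
\sum_k\big(g_k(\theta,\mu^\star)-a_k\big)\le t_1(\varepsilon\ell+2\delta_\ell)+4\ell\,8^{\ell^2}.
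\end{equation}

If $N$ lies in stage $\ell\ge2$, then $N\ge16^{(\ell-1)^2}$. The last terms of~\eqref{eq:stage}, summed over the stages up to $\ell$, total at most $4\ell^28^{\ell^2}=o(N)$. The final incomplete block costs $O(\ell^3)=o(N)$, and the excluded stages have finite cost. Hence
\[
\sum_{k<N}g_k(\theta,\mu^\star)\le\sum_{k<N}a_k+\varepsilon N+o(N).
\]
Since $\varepsilon$ is arbitrary, Lemma~\ref{lem:approx}(i) and~\eqref{eq:reduce} give~\eqref{eq:main}.
\end{proof}

The comparison in~\eqref{eq:main} is with all controllers, not only certainty-equivalent ones. If it pays to steer the state in order to provoke packets, then $\mu^\star$ collects that gain as well.

We now return to the joint design problem of~\cite{source}. For $0<r_s\le1$, let $\Pi_N$ be the set of all schedulers that satisfy $\sum_{k<N}D_k\le r_sN$ on every history. With the disturbance law fixed, we write $J_N(\pi,\mu)$ for the cost.

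\begin{corollary}\label{cor:budget}
For every zero-mean disturbance law with a finite moment of some order $p>2$, and every $r_s\in(0,1]$,
\[
\inf_{\pi\in\Pi_N}J_{N+\tau}(\pi,\mu^\star)=\inf_{\pi\in\Pi_N}\inf_\mu J_{N+\tau}(\pi,\mu)+o(N).
\]
\end{corollary}

\begin{proof}
Let $v_N$ be the infimum of $N^{-1}\sum_{k<N}g_k$ over $\pi\in\Pi_N$ and all $\mu$. Let $v_N^\star\ge v_N$ be the infimum with $\mu=\mu^\star$. Fix $h_0\ge1/r_s$ and a pair within $\varepsilon$ of $v_{h_0}$. By fixing its seed, we may take the controller to be deterministic. The states and controls are then functions of the disturbances and the scheduler seed. As in~\cite{molinCE}, a disturbance-driven scheduler therefore makes the same decisions.

Repeat this scheduler on consecutive intervals of length $h_0$, each with a fresh seed and each beginning with a packet. This environment is stationary. Repeating the corrections, as functions of $(D,Y)$ within each interval, gives average cost at most $v_{h_0}+\varepsilon$. By Theorem~\ref{thm:main}, $\mu^\star$ does asymptotically as well.

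For a given $N$, suppress all packets in the last incomplete interval. The resulting scheduler lies in $\Pi_N$. That interval costs $O(\log N)$, because the corrections of $\mu^\star$ are $O(\sqrt{\log N})$. Thus $\limsup_Nv_N^\star\le\inf_{h_0\ge1/r_s}v_{h_0}\le\liminf_Nv_N$.
\end{proof}

\section{Optimal Learning Rate}

The controller $\mu^\star$ establishes existence. It is not computationally practical, and Theorem~\ref{thm:main} gives no rate. For renewal schedulers there are simple controllers, and the best possible rate can be found.

For $M\ge2$, let $\mathcal E_M$ be the set of environments with $|W_0|\le1$ and a renewal scheduler with $T\le M$. Define the minimax regret
\[
\mathcal R_N=\inf_\mu\sup_{\theta\in\mathcal E_M}\Big(J_{N+\tau}(\theta,\mu)-\inf_{\mu'}J_{N+\tau}(\theta,\mu')\Big).
\]
If $C=0$, then $V\equiv0$ is always optimal and $\mathcal R_N=0$.

\begin{theorem}\label{thm:rate}
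Let $C\ne0$ and $M\ge2$. As $N\to\infty$,
\[
\mathcal R_N=
\begin{cases}
\Theta(\log N),&\text{if }\ker A^{M-1}\subseteq\ker C,\\
\Theta(\sqrt N),&\text{otherwise.}
\end{cases}
\]
The constants depend only on $(A,B,Q,R,\tau,M)$. The lower bounds hold even for a fixed symmetric disturbance law known to the controller.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

Since $C=\Lambda^{-1/2}B^\top PA^{\tau+1}$, the kernel condition holds if $A$ is invertible or if $\tau+1\ge\min(n,M-1)$. In particular, it holds for all plants with $n\le2$. It fails, for example, if $A$ is the nilpotent shift on $\R^{\tau+2}$, $B=I$ and $M\ge\tau+3$. There a disturbance can affect the ideal control and then vanish from the state before any packet reports it.

For invertible $A$ the rate-optimal controller is particularly simple. Let $T_j$ be the length of the $j$-th cycle, and let $Y^{(j)}$ be the value of $Y$ at its end. After $m$ silent steps, use
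\[
V=\text{the average of }CA^{m-T_j}Y^{(j)}\text{ over the completed cycles with }T_j>m .
\]
In words, the controller runs each late packet backwards through the plant and averages the results.

\section{Limits of Separation}

Some restriction on the scheduler is necessary in Theorem~\ref{thm:main}. Each family below has timeout $2$. The first violates stationarity. The second violates only condition (c) of Definition~\ref{def:react}. The third remembers a control beyond the last packet.

\begin{proposition}\label{prop:limits}
Consider a scalar plant with $C\neq0$ and standard Gaussian disturbances. For each of the following families, no controller satisfies~\eqref{eq:main}, in place of $\mu^\star$, for all members of the family.
\begin{enumerate}
\item[(a)] Send at every even $k$, and at odd $k$ if and only if $\sigma_kW_{k-1}>0$. Here $(\sigma_k)$ is any sequence of signs.
\item[(b)] Send if and only if $D_{k-1}=0$ or $U_{k-1}\in\sigma+\mathbb Q$. Here $\sigma\in\R$.
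\item[(c)] Send if and only if $D_{k-1}=0$, or $k>\tau$ and $\zeta_k\le\sigma U_\tau$. Here $\sigma=\pm1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a controller.

(a) At a silent odd time, $V_k^\star=-\sigma_kC\sqrt{2/\pi}$. The law of $V_{k|k-1}$ depends only on the earlier signs. Choose $\sigma_k$ inductively so that $\sigma_kCV_{k|k-1}\ge0$ with probability at least $1/2$. Silence occurs independently with probability $1/2$. So $\E|V_k-V_k^\star|^2\ge C^2/(2\pi)$ at every odd $k$.

(b) Run the controller with the scheduler that sends only at timeouts. The laws of $U_0,U_1,\dots$ have countably many atoms in total. Choose $\sigma$ so that $\sigma+\mathbb Q$ contains none of them. The scheduler in (b) then almost surely sends only at timeouts, and $g_k\ge C^2$ at odd $k$. An informed controller keeps $U_k\in\sigma+\mathbb Q$ for $k\ge\tau$ with arbitrarily small corrections. It eventually receives every state, so its $g_k$ are eventually arbitrarily small.

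(c) The control $U_\tau$ depends only on the seed. Choose $\sigma$ with $\PP(\sigma U_\tau\le0)\ge1/2$. On this event packets are sent only at timeouts, so $g_k\ge C^2/2$ at odd $k$. An informed controller takes $U_\tau=\sigma$ and achieves $g_k=0$ for $k>\tau$.
\end{proof}

\section{Conclusion}

Symmetry makes the linear controller optimal, but it is not needed in order to design the controller without knowing the scheduler. The packets determine the expected quadratic cost up to a constant, whatever rule selected them. As a result, one controller is average-cost optimal in every stationary or reactive environment, including those with a dual effect. For renewal schedulers with a timeout and bounded disturbances, the total loss is only logarithmic in the horizon whenever $A$ is invertible.

Our results assume a known plant, and they do not identify the optimal scheduler. We have also not treated state-based rules without a timeout, or efficient algorithms for the reactive class.

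\appendix

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

The recursion for $\bar X_k$ and~\eqref{eq:U} give~\eqref{eq:xi} for some matrix $F$. If $Y\equiv0$ and $V\equiv0$, then from any initial value the bracket in~\eqref{eq:U} equals $\bar X_{k+\tau}$. Hence $U_k=-L\bar X_k$ and $\bar X_{k+1}=(A-BL)\bar X_k$ for $k\ge\tau$. So $\xi_k\to0$, and $F$ is Schur stable.

Each $S_k$ and $Y_k$ is square integrable. If one of $U_0,\dots,U_{N+\tau-1}$ is not, then by~\eqref{eq:xi} neither is one of $V_0,\dots,V_{N-1}$, and both sides of~\eqref{eq:reduce} are infinite. Otherwise, completing the square with the Riccati equation gives
\[
J_{N+\tau}=(N+\tau)\,\E[W_0^\top PW_0]+\sum_{k<N+\tau}\E|\Lambda^{1/2}(U_k+LX_k)|^2 .
\]
The terms with $k<\tau$ do not depend on the policies. By~\eqref{eq:U},
\[
\Lambda^{1/2}(U_{k+\tau}+LX_{k+\tau})=CS_k-V_k+\Lambda^{1/2}L\sum_{i<\tau}A^{\tau-1-i}W_{k+i}.
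\]
The last sum has mean zero and is independent of $CS_k-V_k$. This proves~\eqref{eq:reduce}. \qed

\section{Proof of Lemma~\ref{lem:approx}: Stationary Environments}\label{app:stat}

A \emph{rational step function} is a finite linear combination, with rational vector coefficients, of indicators of half-open boxes with rational corners. There are countably many. They are dense in $L^2$ of every finite Borel measure on a Euclidean space, and every Borel function is a Lebesgue-a.e.\ limit of them. We put into $\Phi$ all programs whose components are rational step functions of the variables $(D,Y)$.

Let $\alpha=\tilde\PP(D_0=1)$. Then $\E|S_k|^p\le\alpha^{-1}\tilde\E|S_k|^p$, which gives (iii). Take $a_k=\E|CS_k-V_k^\star|^2$. Then (i) follows from~\eqref{eq:pyth}, and for (ii) we must bound $\sum_{k\in\cB}\E|V_k-V_k^\star|^2$.

Fix $\delta>0$. For $r\le\infty$ let
\[
V_k^{(r)}=\tilde\E[CS_k\mid D_i,Y_i:\ k-r<i\le k].
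\]
By martingale convergence and shift invariance, there is a finite $r$ with $\tilde\E|V_k^{(r)}-V_k^{(\infty)}|^2\le\delta$ for all $k$. For $k\ge r$, the $\sigma$-field $\sigma(D_0,\cG_k)$ lies between the two conditioning $\sigma$-fields. So $\tilde\E[CS_k\mid D_0,\cG_k]$ is within squared distance $\delta$ of $V_k^{(r)}$ in $L^2(\tilde\PP)$. On $\{D_0=1\}$ it equals $V_k^\star$.

Choose rational step functions $\psi_k$ of $(D_i,Y_i)_{k-r<i\le k}$, depending only on $k$ modulo $h_0$, with $\tilde\E|\psi_k-V_k^{(r)}|^2\le\delta$. Then
\[
\E|\psi_k-V_k^\star|^2\le4\delta/\alpha\qquad(k\ge r).
\]
Let $h>r$ be a multiple of $h_0$. Let $\varphi$ propose $0$ in the first $r$ steps of each frame and $\psi_k$ in the remaining steps.

At most $r(\ell/h+2)$ times in $\cB$ are among the first $r$ steps of a frame, and each contributes at most $\sup_k\E|CS_k|^2$. It remains to account for the wait until the first packet of the block. Let $m_k$ be the time elapsed at $k$ since the most recent packet; it is finite on $\{D_0=1\}$. By Jensen's inequality,
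\[
\E\big[|V_k^\star|^2;\ D_s=\dots=D_k=0\big]\le\alpha^{-1}\tilde\E\big[|CS_k|^2;\ k-s<m_k<\infty\big].
\]
By dominated convergence and shift invariance, the right side tends to zero as $k-s\to\infty$, uniformly in $s$. Altogether,
\[
\sum_{k\in\cB}\E|V_k-V_k^\star|^2\le\ell\Big(\frac{4\delta}{\alpha}+\frac{cr}{h}\Big)+o(\ell),
\]
uniformly in $s$. Taking $\delta$ small and then $h$ large proves (ii). \qed

\section{Proof of Lemma~\ref{lem:approx}: Reactive Environments}\label{app:react}

The program will wait until a packet shows the system close to rest, and then imitate a nearly optimal controller for $H$ steps. The main point is that the required closeness does not depend on $H$, so that the waiting time becomes negligible.

Extend $(W_k)$ to negative times by independent copies. Because of the timeout, $S_k$ and $Y_k$ involve at most $M$ disturbances. Hence, for every controller,
\begin{equation}\label{eq:omega}
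\max(|S_k|,|Y_k|,|CS_k|)\le\omega_k:=c\sum_{i=1}^M|W_{k-i}| .
\end{equation}
This proves (iii). By~\eqref{eq:xi}, there is $\rho\in(0,1)$ such that
\begin{equation}\label{eq:Omega}
|\xi_k|\le\Omega_k+c\sum_{i=1}^k\rho^i|V_{k-i}|,\qquad \Omega_k:=c\sum_{i\ge1}\rho^i|W_{k-i}| .
\end{equation}
Let
\[
a^\star=\inf_\mu\liminf_{N\to\infty}\frac1N\sum_{k<N}g_k(\theta,\mu)\le\E\omega_0^2 ,
\]
and take $a_k=a^\star$. Then (i) holds by definition.

Fix $\varepsilon\in(0,1)$. By Fatou's lemma applied to the seed, there is a deterministic controller $\mu$ whose lower limit is less than $a^\star+\varepsilon$. Also fix a large integer $K$, which will be specified in Step 3 in terms of $\varepsilon$ and the environment only.

\medskip\noindent\textit{Step 1: Continuity in total variation.}
A \emph{control law} $\nu$ is a sequence of Borel maps giving $U_{k+\tau}=\nu_k((D_i,D_iX_i)_{1\le i\le k})$. The controller $\mu$ is such a law. Let $\PP_z^\nu$ be the law of the path $(X_k,D_k)_{k\ge1}$ under $\nu$ when $D_0=1$, $S_0=0$ and $\xi_0=z$.

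Choose laws $\nu^j$ as follows. For each $k$ and each pattern of decisions, $\nu_k^j$ is a rational step function of the transmitted values, and it converges Lebesgue-a.e.\ to $\mu_k$ as $j\to\infty$. For a pattern without packets, this means convergence of rational constants. We claim that
\begin{equation}\label{eq:tv}
z_j\to0\quad\Longrightarrow\quad\PP_{z_j}^{\nu^j}\to\PP_0^\mu\ \text{ in total variation on every finite horizon.}
\end{equation}

With respect to Lebesgue measure times counting measure, the path has a density. It is the product over $k$ of $f_W(x_k-Ax_{k-1}-Bu_{k-1})$ and of either $f_m(x_t,u_{t:k-1};x_{t+1:k})$ or one minus this quantity. Fix the pattern of decisions, which determines $t$ and $m$ for each $k$.

No packet is sent strictly between $t$ and $k$. So $(x_t,u_{t:k-1})$ depends only on $z_j$ and $x_{1:t}$, and it converges for almost every $x_{1:t}$. By Definition~\ref{def:react}(c) and Fubini's theorem, the factor involving $f_m$ converges in measure on bounded sets. So does the factor involving $f_W$, because $u_{k-1}$ does not depend on $x_k$ and translation is continuous in $L^1$. Every subsequence of the densities therefore has a further subsequence that converges almost everywhere to the density of $\PP_0^\mu$. Scheff\'e's lemma gives~\eqref{eq:tv}.

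\medskip\noindent\textit{Step 2: A restart region independent of the horizon.}
For $H>\tau+M$ let $\Psi=H^{-1}\sum_{k<H}|CS_k-V_k|^2$. By~\eqref{eq:U},
\begin{equation}\label{eq:path}
CS_k-V_k=\Lambda^{1/2}\Big(U_{k+\tau}+LA^\tau X_k+L\sum_{i<\tau}A^{\tau-1-i}BU_{k+i}\Big).
\end{equation}
For a fixed law and path, this depends on $z$ only if $k<\tau$, and then affinely. Replacing $z$ by $0$ thus changes $\sqrt\Psi$ by at most $c|z|$, and changes $\min(\Psi,2K)$ by at most $c\sqrt K|z|$.

At any time $k>\tau+M$, the previous packet was sent after time $\tau$. So the conditional law of $(X_k,D_k)$ given the earlier path does not depend on $z$. The total variation distance between $\PP_z^\nu$ and $\PP_0^\nu$ on horizon $H$ therefore equals their distance $d(z,\nu)$ on horizon $\tau+M$. Consequently,
\[
\big|\E_z^\nu\min(\Psi,2K)-\E_0^\nu\min(\Psi,2K)\big|\le2K\,d(z,\nu)+c\sqrt K|z| .
\]
By~\eqref{eq:tv}, there are a rational $\eta>0$ and an index $j_0$, both independent of $H$, such that the right side is at most $\varepsilon$ whenever $|z|\le\eta$ and $\nu=\nu^j$ with $j\ge j_0$.

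There are arbitrarily large $H$ with $\E_0^\mu\Psi<a^\star+\varepsilon$. Fix one. By~\eqref{eq:path}, the function $\Psi$ for $\nu^j$ converges almost everywhere to that for $\mu$. Together with~\eqref{eq:tv}, this gives $j\ge j_0$ with $\E_0^{\nu^j}\min(\Psi,2K)\le a^\star+2\varepsilon$. For $\nu=\nu^j$ we conclude that
\begin{equation}\label{eq:trunc}
\E_z^\nu\min(\Psi,2K)\le a^\star+3\varepsilon\qquad\text{for all }|z|\le\eta .
\end{equation}

\medskip\noindent\textit{Step 3: Bounding the corrections.}
The \emph{guarded run} follows $\nu$ for $H$ steps, with one exception. At the first $k$ at which $\nu$ would make $\sum_{i\le k}|V_i|^2>KH$, it switches to $V=0$ for that step and the rest of the run. Its corrections are thus bounded by $\sqrt{KH}$.

Let $\Psi'$ be its average cost, coupled with the unguarded run through the same $W_k$ and $\zeta_k$. Let $G=H^{-1}\sum_{k<H}\omega_k^2$, whose $L^{p/2}$ norm is bounded independently of $H$. By~\eqref{eq:omega},
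\[
\Psi'\le\Psi+G\qquad\text{and}\qquad\Psi'\le2K+2G .
\]
Let $E=\{\Psi>K/4\}\cup\{G>K/4\}$. Outside $E$, the unguarded run has $H^{-1}\sum_{k<H}|V_k|^2\le2\Psi+2G\le K$, so the guard never acts and $\Psi'=\Psi$. Hence
\[
\Psi'\le\min(\Psi,2K)+2G\one_E .
\]
For $|z|\le\eta$, Markov's inequality and~\eqref{eq:trunc} give $\PP(E)\le4(a^\star+3+\E\omega_0^2)/K$. By H\"older's inequality, $2\E[G\one_E]\le cK^{-(1-2/p)}$, where $c$ does not depend on $\eta$, $H$ or $\nu$. We choose $K$ at the outset to make this at most $\varepsilon$. Then
\begin{equation}\label{eq:guard}
\E_z\Psi'\le a^\star+4\varepsilon\qquad\text{for all }|z|\le\eta .
\end{equation}

\medskip\noindent\textit{Step 4: The program.}
Let $w=\lceil\sqrt H\rceil$ and $h=H+2w$. In a frame starting at $t_0$, the program looks for the first $k\in[t_0,t_0+2w)$ with $D_k=1$ and $|\xi_k|\le\eta$. If there is one, it performs the guarded run with $k$ as the origin of time. At all other times it proposes $0$. The transmitted states that $\nu$ needs are contained in the observations $O_i$. The program is specified by $(K,\eta,H,\nu_0,\dots,\nu_{H-1})$. There are countably many such programs, and we put all of them into $\Phi$.

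Let the program be played on $\cB$, with all earlier corrections bounded by $\ell$. Consider a frame inside $\cB$ with $t_0\ge s+M+c_1\log\ell$. By time $t_0$, a packet has been sent in the block, so the proposed corrections are used. For a suitable $c_1$ and all $\ell\ge2$, the corrections before $\cB$ contribute at most $\eta/4$ to~\eqref{eq:Omega} during this frame. If $k\ge t_0+w$ and no run has started in the frame before $k$, the corrections within $\cB$ contribute at most $c\rho^w\sqrt{KH}$. This is at most $\eta/4$ for large $H$.

Any $M$ consecutive times contain a packet. A run therefore starts whenever $[t_0+w,t_0+2w)$ contains $M$ consecutive times with $\Omega_k\le\eta/2$. The event $\{\max_{0\le i<M}\Omega_i\le\eta/2\}$ has positive probability. Indeed, the contribution of the remote past is small with probability at least $1/2$. The finitely many remaining disturbances are independent of it, and are all small with positive probability by Definition~\ref{def:react}(a). Since $(\Omega_k)$ is stationary and ergodic, the probability $q_w$ that an interval of length $w$ contains no such $M$ times tends to zero as $w\to\infty$.

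A run starts at a stopping time $k$. By Definition~\ref{def:react}(b), its conditional law given the past is that of the guarded run from $z=\xi_k$, so~\eqref{eq:guard} applies. If a run starts, all other times in the frame are among its first $2w$ or last $2w$ times. At any time $k$ outside a run, the cost is at most $\omega_k^2$. We use H\"older's inequality on the event that no run starts. The expected cost of the frame is then at most
\[
H(a^\star+4\varepsilon)+4w\,\E\omega_0^2+c\,h\,q_w^{1-2/p}.
\]
Since $K$ and $\eta$ do not depend on $H$, we can choose $H$ in Step 2 so large that this is at most $h(a^\star+5\varepsilon)$.

Only $O(h+M+\log\ell)$ times of $\cB$ lie outside such frames, and each costs at most $2\E\omega_0^2+2KH$. For all large $\ell$, the block therefore costs at most $\ell(a^\star+6\varepsilon)$. As $\varepsilon$ is arbitrary, (ii) follows. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

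Consider one cycle, with time counted from its start. Let $S_m^\circ=\sum_{i<m}A^{m-1-i}W_i$, and let $Y=S_T^\circ$ be the value revealed at its end. For $1\le m<M$ put
\[
q_m=\PP(T>m),\qquad \bar v_m=\E[CS_m^\circ\mid T>m],
\]
ignoring any $m$ with $q_m=0$. The cycles are i.i.d., so $V_k^\star=\bar v_m$ after $m$ silent steps, and $V_k^\star=0$ at a packet. By~\eqref{eq:reduce} and~\eqref{eq:pyth}, the regret is $\sum_{k<N}\E|V_k-V_k^\star|^2$. Both controllers below use $V=0$ at packets. All constants are uniform over $\mathcal E_M$, and $b_0$ denotes a common bound on the $|CS_m^\circ|$.

\medskip\noindent\textit{Step 1: The logarithmic upper bound.}
If $\ker A^{M-1}\subseteq\ker C$, write $C=C_0A^{M-1}$. The sequence $(A^{M-j}S_j^\circ)_{j\le M}$ is a martingale in the filtration of the disturbances and the scheduler seed. Optional stopping gives
\[
\E[A^{M-T}Y;\,T>m]=\E[A^{M-m}S_m^\circ;\,T>m].
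\]
Multiplying by $C_0A^{m-1}$ yields
\[
\E[C_0A^{M-1+m-T}Y\mid T>m]=\bar v_m .
\]
After $m$ silent steps, let the controller use the average of $C_0A^{M-1+m-T_j}Y^{(j)}$ over the completed cycles with $T_j>m$, or $0$ if there is none. These vectors are bounded and i.i.d.\ with mean $\bar v_m$. At the $i$-th visit to age $m$, the mean squared error is thus at most $c/i$. There are at most $N$ visits to each of the $M-1$ ages, so the regret is $O(\log N)$.

\medskip\noindent\textit{Step 2: The square-root upper bound.}
For any $A$, stopping the martingale $(A^{m-j}S_j^\circ)_{j\le m}$ at $\min(T,m)$ shows that the bounded vector
\[
\chi=CA^{m-T}Y\one\{T\le m\}+\bar v_m\one\{T>m\}
\]
has mean zero. After $i$ cycles, let $n_i$ be the number of them with $T_j>m$. Estimate $\bar v_m$ by
\[
-\frac1{n_i}\sum_{j\le i:\ T_j\le m}CA^{m-T_j}Y^{(j)},
\]
projected onto the ball of radius $b_0$, or by $0$ if $n_i=0$. Before projection, the error is $-n_i^{-1}\sum_{j\le i}\chi_j$. Chebyshev's inequality gives $\PP(n_i<iq_m/2)\le4/(iq_m)$. The mean squared error is therefore at most $c\min\{1,1/(iq_m^2)\}$.

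Cycle $i+1$ reaches age $m$ with probability $q_m$, independently of the estimate. It thus contributes at most
\[
c\min\Big\{q_m,\frac1{iq_m}\Big\}\le\frac c{\sqrt i}.
\]
Summing over $m<M$ and $i\le N$ gives $O(\sqrt N)$.

\medskip\noindent\textit{Step 3: The logarithmic lower bound.}
For any controller, let $\hat V_i$ be the correction it would use after one silent step of cycle $i$. This is a function of the earlier pairs $(T_j,Y^{(j)})$ and the seed. Since cycles have length at most $M$, the regret is at least
\begin{equation}\label{eq:lower}
q_1\sum_{i=1}^{\lfloor N/M\rfloor}\E|\hat V_i-\bar v_1|^2 .
\end{equation}

Take a unit vector $z$ with $Cz\ne0$, and let $W_0=\pm z$ with equal probabilities. Fix $\vartheta\in[-1,1]$. If the first disturbance of a cycle is $\sigma z$, let $T=M$ with probability $(1+\vartheta\sigma)/2$, and let $T=1$ otherwise. Then $q_1=1/2$ and $\bar v_1=\vartheta Cz$.

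Give the controller all disturbances and decisions of the earlier cycles. The likelihood then depends on $\vartheta$ only through the signs $\sigma(2\cdot\one\{T>1\}-1)$, which are i.i.d.\ with mean $\vartheta$. Under the uniform prior, the Bayes mean squared error for $\vartheta$ from $i-1$ such signs is $2/(3(i+1))$. By~\eqref{eq:lower},
\[
\mathcal R_N\ge\frac{|Cz|^2}3\sum_{i=1}^{\lfloor N/M\rfloor}\frac1{i+1}.
\]

\medskip\noindent\textit{Step 4: The square-root lower bound.}
If the kernel condition fails, take a unit vector $z$ with $A^{M-1}z=0$ and $Cz\ne0$. Again let $W_0=\pm z$, and put $\delta=1/(4\sqrt N)$. For $\sigma=\pm1$, define a scheduler as follows. If the first disturbance of a cycle is $\sigma z$, then $T=M$ with probability $2\delta$. In all other cases $T=1$. Then $q_1=\delta$ and $\bar v_1=\sigma Cz$.

On $\{T=M\}$, the packet does not depend on the first disturbance, since $A^{M-1}z=0$. The two laws of $(T,Y)$ therefore differ only by exchanging the masses $1/2-\delta$ and $1/2$ at the points $(1,\pm z)$. Their Kullback--Leibler divergence is
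\[
\delta\ln\frac1{1-2\delta}\le4\delta^2 .
\]
For at most $N$ cycles the divergence is at most $1/4$. By Pinsker's inequality, the total variation distance is at most $1/2$. Since $|v-Cz|^2+|v+Cz|^2\ge2|Cz|^2$ for every $v$, the average over $\sigma$ of $\E|\hat V_i-\sigma Cz|^2$ is at least $|Cz|^2/2$. By~\eqref{eq:lower},
\[
\mathcal R_N\ge\frac{\lfloor N/M\rfloor}{8\sqrt N}\,|Cz|^2 .
\]
This completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{astrom} K. J. \AA str\"om and B. Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2002.

\bibitem{barshalom} Y. Bar-Shalom and E. Tse, ``Dual effect, certainty equivalence, and separation in stochastic control,'' \emph{IEEE Trans. Autom. Control}, vol. 19, no. 5, 1974.

\bibitem{ramesh} C. Ramesh, H. Sandberg, and K. H. Johansson, ``Design of state-based schedulers for a network of control loops,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 8, 2013. arXiv:1203.0030.

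\bibitem{molinCE} A. Molin and S. Hirche, ``On the optimality of certainty equivalence for event-triggered control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 2, 2013.

\bibitem{lipsa} G. M. Lipsa and N. C. Martins, ``Remote state estimation with communication costs for first-order LTI systems,'' \emph{IEEE Trans. Autom. Control}, vol. 56, no. 9, 2011.

\bibitem{nayyar} A. Nayyar, T. Ba\c{s}ar, D. Teneketzis, and V. V. Veeravalli, ``Optimal strategies for communication and remote estimation with an energy harvesting sensor,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 9, 2013.

\bibitem{molinIter} A. Molin and S. Hirche, ``Event-triggered estimation of linear systems: An iterative algorithm and optimality properties,'' arXiv:1203.4980, 2012.

\bibitem{soleymani} T. Soleymani, J. S. Baras, S. Hirche, and K. H. Johansson, ``Value of information in feedback control: Global optimality,'' arXiv:2103.14012, 2021.

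\bibitem{source} A. Y. Etcibasi, C. E. Koksal, and E. Ekici, ``Separation is optimal for LQR under intermittent feedback,'' arXiv:2603.27833, 2026.

\bibitem{rubin} D. B. Rubin, ``Inference and missing data,'' \emph{Biometrika}, vol. 63, no. 3, 1976.

\bibitem{aggarwal} S. Aggarwal, D. Maity, and T. Ba\c{s}ar, ``The silence that speaks: Neural estimation via communication gaps,'' arXiv:2512.01056, 2025.

\bibitem{wendland} J. Wendland et al., ``Missingness-MDPs: Bridging the theory of missing data and POMDPs,'' arXiv:2605.12262, 2026.

\bibitem{defarias} D. P. de Farias and N. Megiddo, ``Combining expert advice in reactive environments,'' \emph{J. ACM}, vol. 53, no. 5, 2006.

\bibitem{ryabko} D. Ryabko and M. Hutter, ``On the possibility of learning in reactive environments with arbitrary dependence,'' \emph{Theoret. Comput. Sci.}, vol. 405, no. 3, 2008.

\bibitem{arora} R. Arora, O. Dekel, and A. Tewari, ``Online bandit learning against an adaptive adversary: From regret to policy regret,'' in \emph{Proc. ICML}, 2012.

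\bibitem{diggle} P. Diggle, D. Farewell, and R. Henderson, ``Analysis of longitudinal data with drop-out: Objectives, assumptions and a proposal,'' \emph{J. Roy. Statist. Soc. Ser. C}, vol. 56, no. 5, 2007.

\bibitem{kakade} S. Kakade and J. Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.

\bibitem{algoet} P. H. Algoet, ``The strong law of large numbers for sequential decisions under uncertainty,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, no. 3, 1994.

\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol. 32, no. 1, 2002.

\bibitem{bubeck} S. Bubeck and N. Cesa-Bianchi, ``Regret analysis of stochastic and nonstochastic multi-armed bandit problems,'' \emph{Found. Trends Mach. Learn.}, vol. 5, no. 1, 2012.

\end{thebibliography}

\end{document}
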